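\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S^3}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{On the Loss and Return of Convexity\\ under Quadratic Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the image of a growing ball under a quadratic transformation can become convex again after losing convexity. For at most four quadratic functions it cannot. For five or more, the set of radii with convex image can be any finite union of compact intervals that contains all small radii.
\end{abstract}

\section{Introduction}

Consider a map $f=(f_1,\ldots,f_m):\R^n\to\R^m$ with components
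\[
f_i(x)=\tfrac12x^TA_ix+a_i^Tx,\qquad A_i=A_i^T,
\]
and put
\[
F_m(\epsilon)=\{f(x):\|x\|\le\epsilon\},\qquad
\mathcal R(f)=\{\epsilon\ge0: F_m(\epsilon)\text{ is convex}\}.
\]
Our question is whether $\mathcal R(f)$ must be an interval, so that one may speak of \emph{the} radius of convexity of $f$.

The convexity of quadratic images goes back to Dines \cite{Di}, who proved it in 1941 for two quadratic forms on $\R^n$. In 1961, Brickman \cite{Br} proved it for two forms on the unit sphere when $n\ge3$. In 2001, Polyak \cite{P01} showed that for any $m$, a small ball centered at a regular point has a convex image. Xia enlarged Polyak's radius in 2014 as follows.

\begin{theorem}[\cite{Xia}]\label{thm:xia}
Let $\nu=\sqrt{\lambda_{\min}(A^TA)}$, where $A=[a_1~\ldots~a_m]$, and let $L_{\rm new}=\sqrt{\lambda_{\max}(\sum_iA_i^2)}$. Then $\mathcal R(f)$ contains every $\epsilon\ge0$ with $2L_{\rm new}\epsilon<\nu$.
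\end{theorem}

Dymarsky \cite{Dy} then determined the largest radius up to which convexity survives small perturbations of $f$. He combined supporting hyperplanes with a topological argument modeled on that of Gutkin, Jonckheere and Karow \cite{GJK}. In 2018, Dymarsky et al.\ \cite{DGVP} used nonconvex faces as numerical certificates of nonconvexity.

The radii of \cite{P01,Xia,Dy} give an initial interval of $\mathcal R(f)$ and leave the rest of this set undetermined. For Polyak's example $f=(x_1x_2-x_1,\,x_1x_2+x_2)$ nothing is left, since $\mathcal R(f)=[0,1/(2\sqrt2)]$. A classical theorem of Study \cite{St} suggests that this could be the rule: a conformal map of a disc onto a convex domain sends every smaller concentric disc onto a convex domain. To our knowledge, the corresponding question for quadratic transformations has not been raised in the literature.

We show that the answer changes between four and five functions.
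\begin{itemize}
\item If $m\le4$, or more generally if $A_1,\ldots,A_m$ span a space of dimension at most four, then $\mathcal R(f)$ is an interval (Theorem \ref{thm:ball}). No regularity is assumed.
\item The set $\mathcal R(f)$ is always closed. It is semialgebraic, hence a finite union of intervals, and it contains all small radii when $\nu>0$. For each $m\ge5$, every bounded set with these three properties equals $\mathcal R(f)$ for some $f$ with $\nu>0$ (Theorem \ref{thm:all}).
\end{itemize}
For instance, there are five quadratic functions with $\mathcal R(f)=[0,1]\cup\{2\}\cup[3,4]$. The first result rests on a fact about quadratic forms: four forms in at least five variables that map onto $\R^4$ have a nontrivial common zero (Theorem \ref{thm:zero}). For earlier work on zeros of surjective quadratic maps, see Arutyunov and Zhukovskiy \cite{AZ}.

Section 2 proves the first result and Section 3 the second. Section 4 lists two remaining questions.

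We write $B_r$ and $S_r$ for the closed ball and the sphere of radius $r$ about the origin, and $\Sp$ for the unit sphere of $\R^4$. Quadratic maps may have linear and constant terms unless they are called homogeneous. A \emph{face} of a compact set $F\subset\R^m$ is the set of maximizers over $F$ of a nonzero linear function. Faces of a convex set are convex. If all faces of $F$ are convex, then $F$ contains the boundary of $\conv F$. Cohomology has coefficients in $\mathbb Z_2$ unless stated otherwise.

\section{Main Results}

We prove the theorem on zeros first, then apply it to spheres, and finally pass to balls. Three lemmas are needed. The first is the optimality condition for the trust region problem.

\begin{lemma}[\cite{MS,Mo}]\label{lem:trs}
Let $p$ be a quadratic function on $\R^n$, and let $\A(\mu)$ be the set of global minimizers of $\mu\|x\|^2-p(x)$. For each $r>0$ there is $\mu\in\R$ with $\A(\mu)\cap S_r\ne\emptyset$. Moreover, either $\mu$ can be taken positive or $\A(0)\cap B_r\ne\emptyset$.
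\end{lemma}

A nonempty $\A(\mu)$ is an affine space, which we write as $x_0+V$ with $x_0\perp V$. For \emph{every} $t$ such that $\A(\mu)\cap S_t$ is nonempty, this intersection is the set of maximizers of $p$ on $S_t$, and also on $B_t$ if $\mu>0$. Likewise, a nonempty $\A(0)\cap B_t$ is the set of maximizers on $B_t$. Finally, for $t>0$,
\begin{equation}\label{conc}
\max_{S_t}p=\min_\mu\Big\{\mu t^2-\inf_x\big(\mu\|x\|^2-p(x)\big)\Big\},
\end{equation}
so $\max_{S_t}p$ is a concave function of $t^2$.

\begin{lemma}\label{lem:basic}
Let $g$ be a quadratic map.
\begin{itemize}
\item[(a)] If $g(S_t)$ is convex for all $t\le R$, then $\{(g(x),\|x\|^2):x\in B_R\}$ is convex.
\item[(b)] Every $y\in\conv g(B_R)$ other than $g(0)$ lies in the convex hull of a face of $g(B_\rho)$ for some $\rho\in(0,R]$.
\end{itemize}
\end{lemma}

\begin{proof}
The set in (a) consists of the pairs $(y,t^2)$ with $0\le t\le R$ and $c^Ty\le\max_{S_t}c^Tg$ for all $c$. It is convex by (\ref{conc}). For (b), take the least $\rho$ with $y\in\conv g(B_\rho)$. These convex sets vary continuously with $\rho$, so $y$ is a boundary point and lies on a supporting hyperplane.
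\end{proof}

Let $k(Q)$ denote the number of nonnegative eigenvalues of a symmetric matrix $Q$.

\begin{lemma}\label{lem:alt}
Let $Q,Q'$ be symmetric $N\times N$ matrices, let $t_1<\cdots<t_{2s+1}$, and put $k_i=k(Q+t_iQ')$. Then $k_1-k_2+k_3-\cdots+k_{2s+1}\ge0$.
\end{lemma}

\begin{proof}
Add a small positive multiple of $I$ to $Q$ and then perturb $Q'$. Without changing the $k_i$, this makes $Q'$ and all $Q+t_iQ'$ nonsingular. As $t$ crosses a root of $\det(Q+tQ')$, the number $k(Q+tQ')$ changes by at most the multiplicity of the root. So the absolute changes sum to at most $N$. This number starts at $N-k(Q')$, passes through $k_1,\ldots,k_{2s+1}$ and ends at $k(Q')$. Hence the absolute changes sum to at least $N-2(k_1-k_2+\cdots+k_{2s+1})$.
\end{proof}

\begin{theorem}\label{thm:zero}
If $N\ge5$ and $\Phi:\R^N\to\R^4$ is a surjective homogeneous quadratic map, then $\Phi(x)=0$ for some $x\ne0$.
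\end{theorem}

\begin{proof}
Suppose that $\Phi$ has no nontrivial zero. For $\omega\in\Sp$, let $\lambda_1(\omega)\ge\cdots\ge\lambda_N(\omega)$ be the eigenvalues of the form $\omega^T\Phi$, and let $k(\omega)$ count the nonnegative ones. Put
\[
C=\{\lambda_3\ge0\}=\{k\ge3\},\qquad \Lambda=\{\lambda_2<0\}=\{k\le1\}.
\]
All sets below are semialgebraic, so they have finitely many components, each path connected.

\medskip\noindent
\emph{Step 1. There is a connected set $\Pi=-\Pi\subseteq C$ that meets every path joining two antipodal points.}

This is a Borsuk--Ulam argument of a standard kind (cf.\ \cite{Ya}). The function $\lambda_3+\lambda_{N-2}$ is odd. Its zero set lies in $C$, because $\lambda_3\ge\lambda_{N-2}$. Let $Z\subseteq\R P^3$ be the image of this zero set, and let $a$ generate $H^1(\R P^3)$. The double cover is trivial off $Z$, so $a$ vanishes there. Since $a^3\ne0$, the class $a^2$ is nonzero on some component $Z_0$ of $Z$. Thus $Z_0$ carries a cycle homologous to $\R P^2$, and so it meets every noncontractible loop. Its preimage $\Pi$ is connected because $a\neq0$ on $Z_0$.

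Let $M$ be the component of $C$ containing $\Pi$. The set $U=C\setminus M$ is compact.

\medskip\noindent
\emph{Step 2. Every compact path connected set $K\subseteq\Lambda\cup U$ lies in an open hemisphere.}

As $K$ misses $\Pi$, it contains no antipodal pair. We claim that the short great arc between two distinct points $\omega_1,\omega_2\in K$ misses $M$. Follow a path in $K$ from $\omega_1$ to $\omega_2$, and then the short arc from $\omega_2$ to $-\omega_1$. By Step 1, the latter arc has an interior point $p\in\Pi$. If the claim fails, some half circle contains, in this order,
\[
-p\in M,\qquad \omega_1,\qquad p'\in M,\qquad \omega_2,\qquad p\in M.
\]
Mark $p'$, where $k\ge3$. If $\omega_i\in\Lambda$, mark $\omega_i$, where $k\le1$. If $\omega_i\in U$, the half circle leaves $C$ between $\omega_i$ and each of its two neighbors in the list. In that case mark $\omega_i$ and one such point on each side, so that the values of $k$ are $\le2$, $\ge3$, $\le2$. The alternating sum of $k$ over all marked points is at most $1-3+1<0$. This contradicts Lemma \ref{lem:alt}, since the open half circle consists of the normalized vectors $\omega_1+tp$, $t\in\R$. The claim follows.

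Now suppose that $0\in\conv K$. By the Fenchel--Bunt theorem \cite{HL}, each point in the convex hull of a connected subset of $\R^4$ is a convex combination of four of its points. So $0=\sum_{i=1}^4t_i\omega_i$ with $\omega_i\in K$. The vector $v=t_1\omega_1+t_2\omega_2=-(t_3\omega_3+t_4\omega_4)$ is nonzero, as $K$ has no antipodal pair. By the claim, both $v/\|v\|$ and $-v/\|v\|$ can be joined to $K$ without meeting $\Pi$. This contradicts Step 1. Hence $0\notin\conv K$, as required.

\medskip\noindent
\emph{Step 3. Construction of an incidence set and a partial section.}

Choose $0<\delta_0<\min_{\|x\|=1}\|\Phi(x)\|$ so small that the component $M'$ of $\{\lambda_3\ge-\delta_0\}$ containing $M$ misses $U$. This is possible because these compact connected sets decrease to $M$ as $\delta_0\to0$. Note that $M'$ is a neighborhood of $M$. Define an upper semicontinuous function by
\[
\delta=\delta_0\ \text{ on }M',\qquad \delta=\min\{\delta_0,|\lambda_3|/2\}\ \text{ off }M'.
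\]
Let $\kappa(\omega)$ count the eigenvalues $\lambda_j(\omega)\ge-\delta(\omega)$. Then
\[
\{\kappa\ge3\}=M'\cup U.
\]
The closure of $\{\kappa\le1\}$ misses $M$, and on it $\lambda_2\le-\min\{\delta_0,|\lambda_3|/2\}$. At each point of this closure we therefore have $\lambda_2<0$ or $\lambda_3=0$, so the point lies in $\Lambda\cup U$.

By Step 2, each component $K_i$ of the compact set $\overline{\{\kappa\le1\}}\cup U$ lies in an open hemisphere. Since $\Phi$ is surjective, there are $x_i\in\R^N$ with $\omega^T\Phi(x_i)>0$ on $K_i$. The same inequalities hold on open neighborhoods $W_i$ of $K_i$ with disjoint closures. Put $P=\R P^{N-1}$, $X=\Sp\times P$, and
\[
D=\Sp\setminus\bigcup_iW_i,\qquad
E=\{(\omega,[x])\in X:\omega^T\Phi(x)\ge-\delta(\omega)\|x\|^2\}.
\]
Both sets are closed. The points $[x_i]$ lie in a common affine chart, so Tietze's theorem gives a continuous map $\Sp\to P$ equal to $[x_i]$ on $W_i$. Its graph shows that
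\begin{equation}\label{sec}
\text{the projection }\pi:X\to\Sp\text{ has a section with values in }E\cup(D\times P).
\end{equation}

\medskip\noindent
\emph{Step 4. The contradiction.}

Let $u$ generate $H^3(\Sp)$, and let $\phi=\Phi/\|\Phi\|:P\to\Sp$. On $E$ we have $\omega\ne-\phi([x])$, by the choice of $\delta_0$. So $\pi|_E$ is homotopic to $(\omega,[x])\mapsto\phi([x])$. Also $\phi^*u=0$, because $u$ is the reduction of an integral class and $H^3(P;\mathbb Z)=0$ for $N\ge5$. Therefore $\pi^*u$ is the image of a class $\xi\in H^3(X,E)$.

We compute as in Agrachev and Lerario \cite[Section 2]{AL}. The fiber $E_\omega$ deformation retracts onto a projective subspace of dimension $\kappa(\omega)-1$. Hence $H^j(P,E_\omega)\to H^j(P)$ is injective, and for $j\le3$ its image is $\mathbb Z_2$ if $\kappa(\omega)\le j$ and zero otherwise. For closed $Y\subseteq\Sp$, the Leray spectral sequence of $\pi$ thus reads
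\[
\mathsf E_2^{i,j}(Y)=H^i\big(Y,Y\cap\{\kappa>j\}\big)\ \Longrightarrow\ H^{i+j}\big(Y\times P,\,E\cap(Y\times P)\big)
\]
in the rows $j\le3$. It is natural in $Y$. We show that $\xi$ restricts to zero over $D$ by going through the four terms of total degree three.

The restriction of $\xi$ to each fiber is zero, by the injectivity above and because $\pi^*u$ vanishes on fibers. So $\xi$ has zero image in $\mathsf E_2^{0,3}(\Sp)$. Its next term is represented in $\mathsf E_2^{1,2}(\Sp)=H^1(\Sp,M'\cup U)$. Every class in this group is the coboundary of a locally constant function on $M'\cup U$. Such a function is constant on $D\cap(M'\cup U)\subseteq M'$, so the class restricts to zero in $\mathsf E_2^{1,2}(D)$. Finally, $\mathsf E_2^{2,1}(D)=\mathsf E_2^{3,0}(D)=0$, because $\kappa\ge2$ on $D$.

So $\xi$ vanishes over $D$. By excision and the exact sequence of a triple, $\xi$ comes from $H^3(X,E\cup(D\times P))$. Hence $\pi^*u$ vanishes on $E\cup(D\times P)$. Pulling back by the section (\ref{sec}) gives $u=0$, a contradiction.
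\end{proof}

\begin{remark}
The bound $N\ge5$ is sharp: squaring of quaternions maps $\R^4$ onto $\R^4$ and has no nontrivial zero.
\end{remark}

\begin{theorem}\label{thm:sphere}
Let $g$ be a quadratic map on $\R^n$ whose Hessians, together with $I$, span a space of dimension at most four. If $g(S_R)$ is convex, then $g(S_r)$ is convex for $0<r<R$.
\end{theorem}

\begin{proof}
We use induction on $n$. Subtracting constants and multiples of $\|x\|^2$ from the components only translates each $g(S_r)$. We may also change coordinates linearly in the target, rotate the source, and delete zero components. So assume that
\[
g(x)=(g'(x),x''),\qquad x=(x',x'')\in\R^{n-l}\times\R^l,
\]
where $g'$ has $d\le3$ components whose Hessians are linearly independent modulo $I$. We may assume $d+l>0$. No nonzero combination of the components is constant on a sphere $S_r$ with $r>0$, so $K_r=\conv g(S_r)$ has interior points. As $g(S_R)=K_R$, comparing dimensions gives $n-l\ge d+1$.

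Consider a face of $g(S_r)$ with $0<r\le R$. By Lemma \ref{lem:trs} it equals $g((x_0+V)\cap S_r)$, and $V\ne\R^n$. If $V=\{0\}$, it is a point. Otherwise $g((x_0+V)\cap S_R)$ is a face of $g(S_R)$ and is therefore convex. The induction hypothesis, applied to $v\mapsto g(x_0+v)$ on $V$, shows that the original face is convex. Thus
\begin{equation}\label{bd}
\partial K_r\subseteq g(S_r)\qquad(0\le r\le R).
\end{equation}

Suppose that $(y',y'')\in K_r\setminus g(S_r)$ with $0<r<R$. By (\ref{bd}) this is an interior point of $K_r$, so $\|y''\|<r$. Let $\Sigma$ be the sphere $\|x'\|^2=r^2-\|y''\|^2$, whose dimension is at least $d$. The map $\gamma(x')=g'(x',y'')-y'$ has no zero on $\Sigma$. By (\ref{bd}), $\gamma(\Sigma)$ meets every ray from the origin of $\R^d$. This is impossible for $d=0$ because $\Sigma\ne\emptyset$, and for $d=1$ because $\Sigma$ is connected.

Let $d=2$ and identify $\R^2$ with $\mathbb C$. Since $\Sigma$ is simply connected, $\gamma$ has a continuous argument $\theta$ on it, and $\theta_{\max}-\theta_{\min}\ge2\pi$. Take a circle in $\Sigma$ through a minimizer and a maximizer of $\theta$. On this circle, ${\rm Im}(e^{-i\theta_{\min}}\gamma)$ is a nonzero trigonometric polynomial of degree at most two. It has a double zero at the minimizer, two zeros where $\theta=\theta_{\min}+\pi$, and a zero where $\theta=\theta_{\min}+2\pi$. This exceeds the possible four zeros.

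Let $d=3$. Define
\begin{align*}
G(x')&=\big(g'(x',y''),\,\|x'\|^2+\|y''\|^2\big),\\
\mathcal K&=\{(v,\rho^2):0\le\rho\le R,\ (v,y'')\in K_\rho\}.
\end{align*}
The set $\mathcal K\subset\R^4$ is compact. At each of its boundary points we have $\rho=0$, $\rho=R$, or $(v,y'')\in\partial K_\rho$. In all three cases $(v,y'')\in g(S_\rho)$, so $\partial\mathcal K$ lies in the image of $G$. The point $y_*=(y',r^2)\in\mathcal K$ is not in this image, but every ray from $y_*$ meets $\partial\mathcal K$. Hence the homogenization
\[
\Phi(x',\tau)=\tau^2\big(G(x'/\tau)-y_*\big)
\]
is surjective. It has $n-l+1\ge5$ variables, so Theorem \ref{thm:zero} gives a nontrivial zero. The last component of $\Phi(x',0)$ is $\|x'\|^2$, so $\tau\ne0$ at this zero. Then $G(x'/\tau)=y_*$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:ball}
Suppose that $\dim{\rm span}\{A_1,\ldots,A_m\}\le4$. If $F_m(R)$ is convex, then $F_m(\epsilon)$ is convex for all $\epsilon\le R$.
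\end{theorem}

\begin{proof}
We use induction on $n$, and we may assume that $f_1,\ldots,f_m$ are linearly independent. By Lemma \ref{lem:basic}(b), it suffices to show that every face of $f(B_\rho)$ is convex for $0<\rho\le R$. Apply Lemma \ref{lem:trs} to $p=c^Tf$, where $c\ne0$ defines the face, and write $\A(\mu)=x_0+V$ with $\mu\ge0$. If $V=\{0\}$, the face is a point. Otherwise put $g(v)=f(x_0+v)$ on $V$.

If $\mu>0$, the faces of $f(B_\rho)$ and $f(B_R)$ defined by $c$ are the images under $g$ of two concentric spheres, and the second face is convex. The Hessian of $c^Tg$ is $2\mu I$, so $I$ belongs to the span of the Hessians of $g$. Theorem \ref{thm:sphere} applies.

If $\mu=0$, the two faces are the images of concentric balls in $V$. Here $V\ne\R^n$, since $c^Tf$ is not constant. The induction hypothesis applies.
\end{proof}

\begin{remark}
Translations do not change the Hessians. So Theorem \ref{thm:ball} holds for balls about any center, including the shifted balls considered in \cite{Xia}.
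\end{remark}

\section{Discussion}

The number four in Theorem \ref{thm:ball} cannot be raised. We first construct a map into $\R^4$ whose images of spheres have convex faces, while a cavity opens inside them and closes again. We then make such images appear as faces of $F_m(\epsilon)$.

\begin{example}\label{ex}
Fix $T\ge2$, $b>1$ and $0\le q\le1/(6(T+1)^2)$. For $z=z_1+iz_2$, $w=w_1+iw_2$ and $s\in\R$, put $\varphi(z)=z_1+qz_1z_2$ and
\[
g(z,s,w)=(h,\zeta,\eta)=\big(|z|^2+s^2,\ \ zw+\varphi(z),\ \ (w_1+b)s\big).
\]
This is a quadratic map from $\R^5$ to $\R\times\mathbb C\times\R=\R^4$.
\end{example}

On the circle $|z|=\rho$, the range of $\varphi$ is $[-\psi(\rho),\psi(\rho)]$, where
\[
\psi(\rho)=\max_{0\le\theta\le\pi/2}\big(\rho\cos\theta+q\rho^2\cos\theta\sin\theta\big).
\]
The function $\psi$ is increasing and convex in $\rho$, and by (\ref{conc}) it is concave in $\rho^2$. The ratio $\psi(\rho)/\rho$ is nondecreasing, lies in $[1,1+q\rho]$, and exceeds $1$ if $q>0$.

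\begin{lemma}\label{lem:faces}
All faces of $g(S_t)$ are convex for $0<t\le T$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:trs} to $p=c_0h+2c_1{\rm Re}\,\zeta+2c_2{\rm Im}\,\zeta+2c_3\eta$. The function $\mu\|x\|^2-p$ is convex, and its coefficient of $|w|^2$ is $\mu$. So $\mu\ge0$. If $\mu=0$, convexity forces $c_1=c_2=c_3=0$ and $c_0<0$, and the face is $\{0\}$.

Otherwise scale so that $\mu=1$. Minimizing over $w$ gives
\begin{equation}\label{w}
w=(c_1+ic_2)\bar z+c_3s.
\end{equation}
With $e=1-c_0-c_1^2-c_2^2$, the remaining optimality conditions are $H\succeq0$ and $H(z_1,z_2,s)^T=v$, where
\[
H=\begin{bmatrix}e&-qc_1&-c_1c_3\\-qc_1&e&-c_2c_3\\-c_1c_3&-c_2c_3&e+c_1^2+c_2^2-c_3^2\end{bmatrix},\qquad
v=\begin{bmatrix}c_1\\0\\bc_3\end{bmatrix}.
\]
If $H$ is nonsingular, the face is a point. Assume that $H$ is singular, and note that $v\perp\ker H$. We claim that $c_1=c_3=0$.

Suppose not. From $H\succeq0$ we get $e\ge q|c_1|$. If equality holds and $c_1\ne0$, then $(1,{\rm sign}\,c_1,0)^T$ lies in $\ker H$ and is not orthogonal to $v$. If equality holds and $c_1=0$, then $H\succeq0$ forces $c_2c_3=0$, so $c_2=0$ and $H_{33}<0$. Hence $e>q|c_1|$. It follows that $c_3\ne0$, since otherwise $H\succ0$. The kernel is then spanned by a vector $(u_1,u_2,1)^T$ with
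\[
u_1=\frac{c_1c_3(e+qc_2)}{e^2-q^2c_1^2}.
\]
Put $\chi=c_1/e$, so that $q|\chi|<1$. Orthogonality to $v$ becomes
\begin{equation}\label{orth}
b(1-q^2\chi^2)=-\chi^2(e+qc_2).
\end{equation}
In particular, $e<q|c_2|$. The first two rows of the linear system are
\[
z_1=\chi(1+qz_2+c_3s),\qquad c_2c_3s=e(z_2-q\chi z_1).
\]
Take a solution in $S_t$, and recall that $qt\le1/6$. The second row gives $|c_3s|\le2qt\le1/3$. The first then gives $|\chi|\le2|z|$, and (\ref{w}) gives $|c_2||z|\le t+1$. By (\ref{orth}),
\[
\tfrac89\le b(1-q^2\chi^2)\le q|c_2|\chi^2\le4qt(t+1)\le\tfrac23 .
\]
This contradiction proves the claim.

So $c_1=c_3=0$, and singularity gives $e=0$. If $c_2\ne0$, then $s=0$ and $w=ic_2\bar z$. The modulus $|z|$ is fixed and only the term $\varphi(z)$ varies, so the face is a segment. If $c_2=0$, then $w=0$ and the face is
\[
\big\{(t^2,\xi,bs):\xi\in\R,\ |s|\le t,\ |\xi|\le\psi(\sqrt{t^2-s^2})\big\}.
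\]
This set is convex because $\psi$ is increasing and concave in $\rho^2$.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $\mathcal N=\{t\in(0,T]:g(S_t)\text{ is not convex}\}$.
\begin{itemize}
\item[(a)] If $q=0$, then $\mathcal N=(1,T]$.
\item[(b)] If $q>0$ and $0<\alpha<1$, then $(1,b)\subseteq\mathcal N\subseteq(1,1+\alpha)$ for all $b$ close enough to $1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $t>1$, and assume $q=0$ or $t<b$. Then we can choose $1<\sigma<\min\{t,b\}$ such that $h=t^2-\sigma^2$ satisfies $1+q\sqrt h<\sigma$. The point $(h,0,0)$ lies between $g(0,0,t)=(0,0,0)$ and $g(it,0,0)=(t^2,0,0)$. A preimage in $S_t$ would have $|w|=\sigma<b$, hence $s=0$, and hence $\sigma\sqrt h=|\varphi(z)|\le\sqrt h+qh$. This is false, so $g(S_t)$ is not convex.

For the opposite inclusions, let $t\in\mathcal N$ and write $K_t=\conv g(S_t)$. No nonzero combination of the components of $g$ is constant on $S_t$, so $K_t$ has interior points. As $g(S_t)$ is closed, it misses some interior point $(h,\zeta,\eta)$ of $K_t$ with $\zeta\notin\R$. The substitution $(z,w)\mapsto(-\bar z,\bar w)$ replaces $\zeta$ by $-\bar\zeta$ and fixes $h$ and $\eta$, so we may assume ${\rm Re}\,\zeta\le0$. Put $\sigma=\sqrt{t^2-h}>0$.

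We parametrize the solutions of $zw+\varphi(z)=\zeta$, $|w|=\sigma$, by $\xi=\varphi(z)$. They satisfy
\[
|z|=\rho(\xi):=|\zeta-\xi|/\sigma,\qquad \xi\in J:=\{\xi\in\R:|\xi|\le\psi(\rho(\xi))\}.
\]
The function $\psi(\rho(\xi))$ is positive and convex. So the complement of $J$ consists of at most one interval on each side of $0$. Hence every component of $J$ is unbounded, except possibly the component $J_0$ containing $0$.

For $0<\rho\le T$ we have $q\rho<1$, so $\varphi$ has exactly two critical points on the circle $|z|=\rho$. The equations $|z|=\rho$, $\varphi(z)=\xi$ therefore have two continuous branches of solutions $z_\pm(\rho,\xi)$ for $|\xi|\le\psi(\rho)$, one on each arc between the critical points. They coincide exactly when $|\xi|=\psi(\rho)$. For $\xi\in J$ with $\rho(\xi)^2\le h$, put
\[
z=z_\pm(\rho(\xi),\xi),\qquad w=\frac{\zeta-\xi}{z},\qquad
\Delta_\pm(\xi)=(h-|z|^2)(w_1+b)^2-\eta^2 .
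\]
A zero of $\Delta_\pm$ would give a preimage of $(h,\zeta,\eta)$ in $S_t$, with $s^2=h-|z|^2$. So there is none. Also $\Delta_\pm\le0$ wherever $\rho(\xi)^2=h$, and $\rho(\xi)\to\infty$ as $|\xi|\to\infty$. The intermediate value theorem now gives:
\begin{equation}\label{trap}
\text{if }\Delta_+(\xi)>0\text{ or }\Delta_-(\xi)>0,\text{ then }\xi\in J_0\text{ and }\rho^2<h\text{ on all of }J_0 .
\end{equation}

Such a $\xi$ exists. Indeed, take the least $h'\in[0,h]$ with $(h',\zeta,\eta)\in K_{\sqrt{h'+\sigma^2}}$. This point lies on the boundary of that convex set, so by Lemma \ref{lem:faces} it has a preimage on the corresponding sphere. The preimage satisfies $|w|=\sigma$ and $|z|^2+s^2=h'\le h$. The associated value of $\Delta_\pm$ is thus nonnegative, and hence positive.

By (\ref{trap}), $J_0$ is a compact interval $[\xi_-,\xi_+]$, with $\xi_\pm=\pm\psi(\rho(\xi_\pm))$. The two branches over $J_0$ form a loop on which $\Delta_\pm>0$. Along this loop $z$ passes from a minimum point of $\varphi$ on a circle to a maximum point by one arc and returns by the other, so it winds once around $0$. Meanwhile $\zeta-\xi$ stays on a line that misses $0$. Hence $w$ takes every value of modulus $\sigma$. Since $w_1=-b$ would give $\Delta_\pm\le0$, we have $\sigma<b$. Evaluating at $w=-\sigma$, and using $\xi_+<|\zeta-\xi_+|$, we obtain
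\begin{equation}\label{small}
\eta^2<h(b-\sigma)^2,\qquad 1\le\frac{\psi(\rho(\xi_+))}{\rho(\xi_+)}<\sigma<b .
\end{equation}
In particular $t>\sigma>1$. This proves (a).

To finish (b), fix $q>0$ and suppose that such missing points exist with $t\ge1+\alpha$ along a sequence $b\to1$. By (\ref{small}), $\sigma\to1$, $\eta\to0$ and $\rho(\xi_+)\to0$. As $\rho$ increases on $[0,\infty)$, also $|\zeta|=\sigma\rho(0)\to0$. Eventually $h\ge2\alpha$, and there is $\xi_1>\xi_+$ with $\rho(\xi_1)=\sqrt\alpha$. We have $\xi_1\to\sqrt\alpha<\psi(\sqrt\alpha)$, so eventually $\xi_1\in J\setminus J_0$.

The two points $z_\pm(\sqrt\alpha,\sqrt\alpha)$ are distinct, so one of them, say $z_*$, differs from $\sqrt\alpha$. On its branch, the value of $w$ at $\xi_1$ tends to $w_*=-\sqrt\alpha/z_*$. Here $|w_*|=1$ and $w_*\ne-1$. On this branch,
\[
\liminf\Delta_\pm(\xi_1)\ge\alpha({\rm Re}\,w_*+1)^2>0,
\]
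which contradicts (\ref{trap}).
\end{proof}

\begin{remark}\label{rem:dim}
For $m>5$, take $s\in\R^{m-4}$ in Example \ref{ex} and replace $s^2$ by $\|s\|^2$. This gives a map into $\R^{m-1}$. The image of $S_t$ is then $\{(h,\zeta,\eta):(h,\zeta,\|\eta\|)\in g(S_t)\}$. Since $g(S_t)$ is symmetric under $\eta\mapsto-\eta$, this set of revolution is convex exactly when $g(S_t)$ is. Each of its faces is either a copy of a face of $g(S_t)$ or the set of revolution of a symmetric face. So Lemmas \ref{lem:faces} and \ref{lem:gap} remain valid.
\end{remark}

\begin{theorem}\label{thm:all}
Let $m\ge5$. Let $\mathcal S\subset[0,\infty)$ be a finite union of compact intervals, single points allowed, that contains $[0,\epsilon_0]$ for some $\epsilon_0>0$. Then $\mathcal S=\mathcal R(f)$ for some $n$ and some quadratic map $f:\R^n\to\R^m$ with $\nu>0$.
\end{theorem}

\begin{proof}
Fix $0<\tau<\epsilon_0$ and put
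\[
R_*=\max\mathcal S,\qquad t_0=\sqrt{\epsilon_0^2-\tau^2},\qquad
\mathcal T=\{t\ge0:\sqrt{t^2+\tau^2}\in\mathcal S\}.
\]
We first find quadratic maps $g_0,\ldots,g_l$ into $\R^{m-1}$, vanishing at $0$, such that:
\begin{itemize}
\item[(i)] the first component of each $g_j$ is homogeneous;
\item[(ii)] all faces of $g_j(S_t)$ are convex for $t\le R_*$;
\item[(iii)] $t\in\mathcal T$ if and only if $g_j(S_t)$ is convex for every $j$.
\end{itemize}
Each $g_j$ will have the form $g(x/\beta)$ with $\beta\ge t_0$, where $g$ comes from Example \ref{ex} or Remark \ref{rem:dim} with $T=\max\{2,R_*/t_0\}$. This ensures (i) and (ii).

For $g_0$, take $q=0$ and $\beta=\max\mathcal T$. When $q=0$, Lemma \ref{lem:gap}(a) holds for every $T$, so $g_0(S_t)$ is convex exactly for $t\le\max\mathcal T$.

Next let $(t_1,t_2)$ be a bounded gap of $\mathcal T$. By Lemma \ref{lem:gap}(b), we can choose $g$ so that $\inf\mathcal N=1$ and $\gamma=\sup\mathcal N$ satisfies $\gamma<2$ and $\gamma^2<t_2/t_1$. The set $\mathcal N$ is open and semialgebraic, so it contains an interval with left end $1$ and an interval with right end $\gamma$. The open sets $\beta\mathcal N$, $t_1\le\beta\le t_2/\gamma$, lie in $(t_1,t_2)$. They cover $(t_1,t_2/\gamma]\cup[t_1\gamma,t_2)$, which is the whole gap. The two extreme values of $\beta$ cover all points near the two ends, so finitely many values suffice by compactness. Include the corresponding maps for each gap. This gives (iii).

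Choose distinct unit vectors $e_0,\ldots,e_l\in\R^2\times\{0\}\subset\R^m$. Let $O_j:\R^{m-1}\to e_j^\perp$ be a linear isometry that sends the first axis into $\R^2\times\{0\}$ and the other axes into $\{0\}\times\R^{m-2}$. For small $\theta>0$, define
\[
f(u,x^0,\ldots,x^l)=u+\sum_{j=0}^l\Big(\frac{\|x^j\|^2}{2\tau}\,e_j+\theta\,O_jg_j(x^j)\Big),\qquad u\in\R^m .
\]
The term $u$ gives $\nu\ge1$.

We now describe the face of $f(B_\rho)$ defined by a unit vector $c$. Because of the term $u$, the multiplier $\mu$ in Lemma \ref{lem:trs} is positive. The maximizers are given by
\begin{equation}\label{prod}
u=\frac c{2\mu},\qquad x^j\in\A_j,\qquad\sum_j\|x^j\|^2=\rho^2-\frac1{4\mu^2},
\end{equation}
where $\A_j$ is the affine space of minimizers of
\begin{equation}\label{lag}
\Big(\mu-\frac{c^Te_j}{2\tau}\Big)\|x\|^2-\theta\,c^TO_jg_j(x).
\end{equation}
Call the face \emph{special} if $c=e_j$ for some $j$ and $\mu=1/(2\tau)$.

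Suppose that the face is not special and $\rho\le R_*$. If $O_j^Tc=0$, then $c=\pm e_j$ and $\A_j=\{0\}$. If $O_j^Tc\ne0$, each nonempty $g_j(\A_j\cap S_t)$ is a face of $g_j(S_t)$. By (ii) and Lemma \ref{lem:basic}(a), applied within $\A_j$, all the sets
\[
\{(g_j(x),\|x\|^2):x\in\A_j\cap B_{R_*}\}
\]
are convex. By (\ref{prod}), the face is an affine image of a hyperplane section of their product. So it is convex.

Now let $c=e_j$ and $\mu=1/(2\tau)$. Then $\|u\|=\tau$ and $\A_j$ is the whole space. For $i\ne j$, the vector $O_i^Te_j$ lies on the first axis. By (i), the function (\ref{lag}) with index $i$ is then a quadratic form, and it is positive definite for small $\theta$. So $\A_i=\{0\}$. Special faces therefore occur exactly when $\rho\ge\tau$, and for each such $\rho$ and each $j$ the face defined by $e_j$ is a translate of
\begin{equation}\label{special}
\theta\,O_jg_j(S_t),\qquad t=\sqrt{\rho^2-\tau^2}.
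\end{equation}
If $\rho\notin\mathcal S$, one of these faces is not convex by (iii). Hence $\mathcal R(f)\subseteq\mathcal S$.

Conversely, let $R\in\mathcal S$ and $0\ne y\in\conv f(B_R)$. By Lemma \ref{lem:basic}(b), $y$ lies in the convex hull of a face of $f(B_\rho)$ for some $\rho\le R$. If this face is convex, then $y\in f(B_R)$. Otherwise it has the form (\ref{special}) with $t\notin\mathcal T$, so $t>t_0$. Put $t'=\sqrt{R^2-\tau^2}\in\mathcal T$, and let $\ell$ be a common Lipschitz constant of the $g_j$ on $B_{R_*}$. The set $g_j(S_t)$ is within Hausdorff distance $\ell(t'-t)$ of the convex set $g_j(S_{t'})$. So every point of its convex hull is within $2\ell(t'-t)$ of $g_j(S_t)$. Therefore
\[
{\rm dist}(y,f(B_\rho))\le2\theta\ell\,\frac{R^2-\rho^2}{t'+t}\le\frac{2\theta\ell R_*}{t_0}(R-\rho)\le R-\rho,
\]
provided that $\theta\le t_0/(2\ell R_*)$. Changing $u$ by a vector of length at most $R-\rho$ now produces a preimage of $y$ in $B_R$. Hence $R\in\mathcal R(f)$.
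\end{proof}

\section{Conclusions}

Convexity of the image of a ball passes to all smaller concentric balls, for every quadratic map into $\R^m$, if and only if $m\le4$. For $m\ge5$, Theorem \ref{thm:all} describes all bounded sets of radii that occur at a regular center.

We have not settled the unbounded case for $m\ge5$. In particular, we do not know whether $F_m(\epsilon)$ can be convex for all large $\epsilon$ without being convex for all $\epsilon$. Our construction does not decide this, because the faces in Example \ref{ex} are controlled only up to the radius $T$ when $q>0$. It would also be interesting to find the least number of variables for which five quadratic functions can lose and regain convexity.

\begin{thebibliography}{99}
\bibitem{AL} A. Agrachev, A. Lerario, Systems of quadratic inequalities, Proc. London Math. Soc. 105 (2012), 622--660.
\bibitem{AZ} A. V. Arutyunov, S. E. Zhukovskiy, Properties of surjective real quadratic maps, Sb. Math. 207 (2016), 1187--1214.
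\bibitem{Br} L. Brickman, On the field of values of a matrix, Proc. Amer. Math. Soc. 12 (1961), 61--66.
\bibitem{Di} L. L. Dines, On the mapping of quadratic forms, Bull. Amer. Math. Soc. 47 (1941), 494--498.
\bibitem{Dy} A. Dymarsky, Convexity of a small ball under quadratic map, Linear Algebra Appl. 488 (2016), 109--123.
\bibitem{DGVP} A. Dymarsky, E. Gryazina, S. Volodin, B. Polyak, Geometry of quadratic maps via convex relaxation, arXiv:1810.00896 (2018).
\bibitem{GJK} E. Gutkin, E. A. Jonckheere, M. Karow, Convexity of the joint numerical range: topological and differential geometric viewpoints, Linear Algebra Appl. 376 (2004), 143--171.
\bibitem{HL} J.-B. Hiriart-Urruty, C. Lemar\'echal, Fundamentals of Convex Analysis, Springer, 2001.
\bibitem{Mo} J. J. Mor\'e, Generalizations of the trust region problem, Optim. Methods Softw. 2 (1993), 189--209.
\bibitem{MS} J. J. Mor\'e, D. C. Sorensen, Computing a trust region step, SIAM J. Sci. Stat. Comput. 4 (1983), 553--572.
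\bibitem{P01} B. T. Polyak, Convexity of nonlinear image of a small ball with applications to optimization, Set-Valued Anal. 9 (2001), 159--168.
\bibitem{St} E. Study, Vorlesungen \"uber ausgew\"ahlte Gegenst\"ande der Geometrie, Heft 2, Teubner, 1913.
\bibitem{Xia} Y. Xia, On local convexity of quadratic transformations, arXiv:1405.6042 (2014).
\bibitem{Ya} C.-T. Yang, On theorems of Borsuk--Ulam, Kakutani--Yamabe--Yujob\^o and Dyson, I, Ann. of Math. 60 (1954), 262--282.
\end{thebibliography}

\end{document}
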